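# MES: A Minimax Example Sieve with Optimal Rates for Multi-Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for Multi-Positive and Unlabeled (MPU) learning rest on uniform convergence, which can fail for flexible models even when supervised learning succeeds. We determine what example selection can achieve without it. Take any bounded loss, any model class, and any supervised learner that returns a model of the class and has excess risk $O(m^{-\alpha})$ on every distribution. We construct a Minimax Example Sieve (MES) that selects from $n$ MPU examples so that the unchanged learner has excess risk $O(n^{-\alpha/(1+\alpha)})$. For every $\alpha\in(0,1)$, this matches the worst-case rate of the best MPU method up to a constant. Thus the parametric rate becomes $n^{-1/3}$, whereas the known general reduction gives $n^{-1/4}$. The guarantee extends to all weak supervision that admits an unbiased risk estimator with bounded coefficients. We also show that the improvement is impossible for arbitrary learners, and that a sieve which ignores the loss can have constant excess risk at every sample size.

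## 1 Introduction

Positive and Unlabeled (PU) learning trains a binary classifier when no negative example is labeled [1, 2]. Its multi-class form, MPU learning, provides labels for several positive classes and leaves the negative class hidden in the unlabeled data [3, 4].

Most MPU methods start from an unbiased rewriting of the risk [3]. The rewritten risk has negative terms, which a flexible model can exploit. Shu *et al.* [4] respond by changing the loss. Li *et al.* [5] respond by changing the data: their Example Sieve Approach (ESA) discards examples whose loss is below a threshold. They ask whether a sieve can be independent of loss values, and whether sieving extends to other weak supervision. Selection also appears in recent methods that mine negatives from unlabeled data [6].

Behind these proposals is a basic question. Suppose a learner works well on fully labeled data. Can we make it work on MPU data just by choosing which examples it sees, and at what rate? Rademacher bounds cannot answer this, because a problem can be learnable while its Rademacher complexity stays bounded away from zero [7]. The best general method we know is that of Hopkins *et al.* [8]: run the learner on all subsamples of size $m$, then validate. Up to logarithms, this adds $\sqrt{m/n}$ to the risk.

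In this paper, we reduce the added term to $m/n$ for every proper learner, meaning one that returns a model from the class against which it is measured. The usual analysis loses a square root twice, first in choosing the subsample and then in passing from the sample to the population. We remove both losses by applying the learner's guarantee to auxiliary distributions that appear only in the proof.

The main result is Theorem 6. Theorem 7 shows that its rate is optimal among all MPU methods, so selection alone attains the worst-case statistical limit. Theorem 8 shows that, without a guarantee on the learner, the square root is unavoidable. These results concern sample size: our sieve takes exponential time, and we report no experiments.

## 2 Preliminaries

### 2.1 Learning from Multi-Positive and Unlabeled Data

Let $\mathcal Z$ be a standard Borel space, $\mathcal H$ a set of models, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss. For a distribution $Q$, write $R_Q(h)=\mathbb E_{z\sim Q}\,\ell(h,z)$. For the target distribution $D$, put $R=R_D$ and $R^*=\inf_{h\in\mathcal H}R(h)$.

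A *proper learner* $A$ maps finite lists of examples, possibly at random, to $\mathcal H$. We assume that the loss of its output is jointly measurable. Its *supervised rate* is
$$
\varepsilon(m)=\sup_Q\Big[\mathbb E_{S\sim Q^m}R_Q(A(S))-\inf_{h\in\mathcal H}R_Q(h)\Big]. \tag{1}
$$
This is the general learning setting of [7]. We assume no convexity, no complexity bound, and no noise condition.

In MPU learning, $z=(x,y)$ with $y\in\{1,\dots,C\}$, and class $C$ is negative. We observe $n_p$ labeled examples from $D(\cdot\mid y\ne C)$ and $n_u$ unlabeled examples from the marginal of $x$. The prior $\pi=D(y\neq C)$ is known. The standard rewriting [3, 4] is
$$
R(h)=\pi\,\mathbb E_{p}\big[\ell(h,(x,y))-\ell(h,(x,C))\big]+\mathbb E_{u}\,\ell(h,(x,C)). \tag{2}
$$

### 2.2 Overfitting and Earlier Bounds

Unbiased estimators such as (2) are available for many corruptions [9, 10]. Their minimizers are analyzed through bounds that are uniform over the class. For binary classes of finite VC dimension, nearly matching PU sample bounds are known [11].

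Li *et al.* [5] bound the estimation error of a thresholded risk. This does not control $R$, because the thresholding bias persists. Fix a model, and suppose their thresholds are passed with positive probability. The mean of the retained unlabeled losses is at least their threshold $\sigma_u$. The hypothesis of their Theorem 4 puts the original mean at most $\sigma_u-\alpha_u$. Thresholding cannot lower the labeled term, so the limiting bias is at least $\alpha_u$, contrary to the consistency claim there. We use none of their bounds.

The closest general result is the reduction of Hopkins *et al.* [8]. Adapted to MPU data, it trains $A$ on every list of $m$ examples from one half of the data and evaluates (2) on the other half. With high probability one list is a clean sample, so a union bound gives additional risk $O(\sqrt{m\log n/n})$. A supervised rate $m^{-\alpha}$ becomes $n^{-\alpha/(1+2\alpha)}$, up to logarithms.

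Our proof borrows three ideas. Solving a finite game on the sample goes back to one-inclusion prediction [12]. Lemma 2 is a form of the pinning, or correlation rounding, argument [13, 14]. Lemma 5 uses the information bound on selection bias [15, 16]. To our knowledge, the new steps are the repeated use of the learner to shrink side information (Lemma 3 and Theorem 4) and the extrapolation in Lemma 5.

## 3 Minimax Example Sieve

### 3.1 Sieving Mechanisms

A *signed example* for $D$ with scale $B\ge1$ is a random pair $(z,\sigma)\in\mathcal Z\times\{\pm1\}$ such that
$$
B\,\mathbb E[\sigma\varphi(z)]=\mathbb E_D\varphi\quad\text{for every bounded measurable }\varphi. \tag{3}
$$

By (2), MPU data provide $n=\min(n_p,n_u)$ independent signed examples with $B=1+2\pi\le3$. Each uses a fresh observation:

- With probability $\pi/B$, take a labeled $(x,y)$ and output $((x,y),+)$.
- With probability $\pi/B$, take a labeled $(x,y)$ and output $((x,C),-)$.
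- With probability $1/B$, take an unlabeled $x$ and output $((x,C),+)$.

More generally, suppose each weak observation gives an estimator $\sum_l\kappa_l\,\ell(h,z_l)$ that is unbiased for every loss, with $\sum_l|\kappa_l|\le B$. Output $(z_l,\operatorname{sign}\kappa_l)$ with probability $|\kappa_l|/B$. With the remaining probability, output $z_1$ with a fair sign. Then (3) holds. This covers known invertible label noise and complementary labels, among other settings.

A *sieve* takes $n$ independent signed examples and passes to $A$ a list of examples with sign $+$. Repetitions are allowed. For MPU data, it therefore selects labeled examples with their own labels and unlabeled examples read as class $C$.

**Proposition 1.** A signed example can be coupled with a hidden bit $b$ such that $\Pr(b=1)=1/B$. Given $b=1$, we have $z\sim D$ and $\sigma=+$. Given $b=0$, the sign is fair and independent of $z$.

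All proofs are in the Appendix. We call examples with $b=1$ *clean* and the others *decoys*. A minus sign exposes a decoy, but about half of the decoys remain unexposed.

### 3.2 Minimax Sieve Risk

Assume $n\ge2B$ and $1\le m\le n$. Fix the observed points $z_1,\dots,z_n$. Write $|q|=\sum_iq_i$, and put
$$
k=\frac n{2B},\qquad \mathcal B=\{b\in\{0,1\}^n:\ k\le|b|\le3k\}.
$$
For a list of indices $U$, define the loss vector $f_U\in[0,1]^n$ by
$$
f_U(i)=\mathbb E_A\,\ell(A(z_U),z_i).
$$
If $b$ marks the clean examples, the regret of choosing $U$ is
$$
\Delta(U,b)=\frac{\langle b,f_U\rangle-\min_{U'\in[n]^m}\langle b,f_{U'}\rangle}{|b|}.
$$

A *selection rule* assigns a distribution $P(\cdot\mid\sigma)$ on $\{i:\sigma_i=+\}^m$ to each sign vector with at least $k$ plus signs, subject to
$$
P(U\mid\sigma)\le k^{-m}. \tag{4}
$$
The uniform distribution satisfies (4). MES finds a rule attaining
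$$
\Gamma(z_1,\dots,z_n)=\min_P\ \max_{b\in\mathcal B}\ \mathbb E_{\sigma\mid b}\,\mathbb E_{U\sim P(\cdot\mid\sigma)}\,\Delta(U,b). \tag{5}
$$
Here $\sigma_i=+$ when $b_i=1$, and the other signs are independent and fair.

### 3.3 Implementation

Problem (5) is a finite linear program whose coefficients come from the loss vectors of $A$. MES takes the lexicographically first optimal rule, evaluates it at the observed signs, draws $U$, and returns $\hat h=A(z_U)$. If fewer than $k$ signs are positive, it passes the empty list.

MES calls $A$ only on lists of length $m$, apart from this fallback. It needs no description of $\mathcal H$ and never trains with a negative weight.

## 4 Theoretical Analysis

We first bound the regret on the hidden clean sample, and then pass to the population. Put
$$
J=\lceil\log_2\log_2(2n/m)\rceil,\qquad \bar\varepsilon(m)=\sum_{j=0}^{J}\varepsilon(2^jm).
$$

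### 4.1 Analysis on the Hidden Clean Sample

Fix $z_1,\dots,z_n$ and define
$$
G(q)=\inf_{h\in\mathcal H}\sum_iq_i\,\ell(h,z_i).
$$
This function is concave and 1-Lipschitz in $\ell_1$. For nonzero $q\ge0$, properness and (1) give
$$
G(q)\le\langle q,f_U\rangle\ \text{ for all }U,\qquad
\mathbb E_{U\sim(q/|q|)^r}\langle q,f_U\rangle\le G(q)+|q|\,\varepsilon(r). \tag{6}
$$

By the minimax theorem, it suffices to analyze (5) when $b$ has an arbitrary known prior on $\mathcal B$. We expose the decoys gradually. Give the indices independent rate-one exponential clocks $T_i$, and let
$$
F_t=\{i:\ b_i=0,\ T_i\le t\}.
$$
We may identify $F_{\ln2}$ with the set of minus signs.

A *hint at time $t$* is a finite-valued random variable $Y$ generated from $b$, $(F_s)_{s\le t}$ and independent randomness. It is also a hint at all later times. Define
$$
q^Y=\mathbb E[b\mid Y,F_t],\qquad q=\mathbb E[b\mid F_t],
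$$
$$
V(Y,t)=\mathbb E\,G(q^Y),\qquad \delta(Y,t)=\Big(\tfrac1n\,\mathbb E\|q^Y-q\|_2^2\Big)^{1/2}.
$$
Thus $V$ is the best loss attainable with the hint, and $\delta$ measures how far the hint moves the posterior. We write $I$ for mutual information in nats.

**Lemma 2.** If $Y$ is a hint at time $s$ and $\eta>0$, then some $t\in[s,s+\eta]$ satisfies
$$
\delta(Y,t)^2\le\frac{4\,I(Y;b\mid F_s)}{n\eta}.
$$

Lemma 2 turns small information into a small change of the posterior. The next lemma goes in the other direction.

**Lemma 3.** Let $Y$ be a hint at time $t$. Given $(Y,F_t)$, draw $U\sim(q^Y/|q^Y|)^r$ with fresh randomness. Then $U$ is a hint at time $t$, and for every $t'\ge t$,
$$
I(U;b\mid F_t)\le2Br\,\delta(Y,t),\qquad V(U,t')\le V(Y,t)+3k\,\varepsilon(r).
$$

Together, the lemmas replace $\delta$ by roughly $\sqrt{\delta m/n}$. One application gives the familiar $\sqrt{m/n}$. Repeated applications approach the fixed point $m/n$, after which the hint can be discarded.

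**Theorem 4.** For all $z_1,\dots,z_n$,
$$
\Gamma\le6\,\bar\varepsilon(m)+\frac{512B^2m}{n}
\qquad\text{and}\qquad
\Gamma\le(J+1)\Big(6\,\varepsilon(m)+\frac{64B^2m}{n}\Big).
$$

### 4.2 Generalization Error Bound

Theorem 4 says that MES nearly minimizes the empirical risk on the clean examples, although it cannot identify them. A standard compression bound would now lose $\sqrt{m/n}$ again. The following lemma avoids this loss. It also applies to example selection in supervised learning.

**Lemma 5.** Let $z_1,\dots,z_N$ be independent draws from $D$, with empirical risk $\hat R$, and let $z_{N+1},\dots,z_n$ be fixed. Suppose a random list $U\in[n]^m$ satisfies $\Pr(U=u\mid z_1,\dots,z_n)\le e^Mn^{-m}$ for every $u$. Then $\hat h=A(z_U)$ satisfies
$$
\mathbb ER(\hat h)-R^*\le2\big(\mathbb E\hat R(\hat h)-R^*\big)+\varepsilon(m)+\frac{40(m+M)}N.
$$

The idea is that overfitting favors a particular perturbation of $D$. If we double that perturbation, the selected model acquires a real advantage, which $A$ must match. But a sample from the perturbed distribution carries too little information to produce a large advantage.

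**Theorem 6.** For every bounded loss, every proper learner $A$, and every source of signed examples with scale $B$, MES satisfies
$$
\mathbb ER(\hat h)-R^*\le15\,\bar\varepsilon(m)+\frac{1200B^2m}{n} \tag{7}
$$
and
$$
\mathbb ER(\hat h)-R^*\le(J+1)\Big(15\,\varepsilon(m)+\frac{1200B^2m}{n}\Big). \tag{8}
$$
In particular, suppose $\varepsilon(m)\le(d/m)^\alpha$ for all $m$, where $d\ge1$ and $\alpha>0$. Then a suitable choice of $m$ gives
$$
\mathbb ER(\hat h)-R^*\le c_\alpha\Big(\frac{B^2d}{n}\Big)^{\alpha/(1+\alpha)}, \tag{9}
$$
where $c_\alpha$ depends only on $\alpha$.

For MPU data $B\le3$, so the overhead does not depend on the number of classes. Bound (8) needs a guarantee at only one sample size. If $m$ supervised examples give small excess risk $\epsilon$, then $O(m/\epsilon)$ MPU examples give $O(\epsilon\log\log(1/\epsilon))$. The validation bound requires order $m/\epsilon^2$ examples.

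## 5 Optimality

We examine three aspects of Theorem 6: its rate, its hypothesis on the learner, and its use of loss values.

### 5.1 Comparison with All MPU Methods

**Theorem 7.** For every $\alpha\in(0,1)$ and $C\ge2$, there is a problem with the following properties. It has a proper learner with $\varepsilon(m)=O_\alpha(m^{-\alpha})$. For every $n$, every MPU method using $n$ labeled examples has expected excess risk at least
$$
\frac1{128}\,n^{-\alpha/(1+\alpha)}
$$
on some distribution with $\pi=1/2$. This holds even if the method knows the marginal of $x$ and all class priors.

Hence (9) is optimal in $n$ up to a constant. In particular, a parametric supervised rate guarantees the MPU rate $n^{-1/3}$ and nothing faster. Particular problems can of course have faster rates.

### 5.2 Sieves for Arbitrary Learners

One might hope to match any learner on each distribution, up to $m/n$, without using (1). No sieve can do this, even for classification error.

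**Theorem 8.** There are constants $c,c'>0$ such that the following holds for all sufficiently large $n$ and $c'\log n\le m\le n$. There is a binary learner $A$ such that every sieve using $n$ labeled examples and any number of unlabeled examples satisfies
$$
\mathbb ER(\hat h)\ge\mathbb E_{S\sim D^m}R(A(S))+\frac{c}{(\log n)^{3/2}}\sqrt{\frac mn}
$$
for some $D$ with $\pi=1/2$. Here $R$ is the misclassification probability.

Thus enumeration and validation give the best possible sieve for arbitrary learners, up to logarithms. The improvement in Theorem 6 comes from proper learnability.

### 5.3 Sieves Independent of the Loss

Call a sieve *loss-blind* if its selection depends only on the data, the priors and its own randomness. It uses the same rule for every loss, class and learner.

**Proposition 9.** For every loss-blind sieve and all sample sizes, there is a PU problem with two models on which the sieve, followed by empirical risk minimization, has expected excess risk at least $1/20$.

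Under this reading of loss independence, the first question of Li *et al.* [5] has a negative worst-case answer. Theorem 6 answers their second question positively for all supervision satisfying (3).

## 6 Conclusion

Example selection transfers every proper, distribution-free supervised guarantee to MPU data and to other weak supervision with bounded unbiased risk estimators. The worst-case exponent changes from $\alpha$ to exactly $\alpha/(1+\alpha)$ for $0<\alpha<1$, and uniform convergence is unnecessary.

Two questions remain. We do not know which classes admit a polynomial-time sieve with this guarantee. We also do not know whether, for general losses, the same exponent is attainable from an improper learner by a method that goes beyond selection.

## Appendix

## A Proof of Proposition 1

Let $\mu$ be the law of $z$, and let $\theta(z)=\mathbb E[\sigma\mid z]$. Equation (3) says $D=B\theta\mu$, so $0\le\theta\le1$ almost surely.

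Draw $z\sim\mu$ and $b\sim\mathrm{Bernoulli}(\theta(z))$. Set $\sigma=+$ if $b=1$, and draw a fair sign otherwise. The conditional mean of this sign is $\theta(z)$, so $(z,\sigma)$ has the required law. Also, $\Pr(b=1,z\in E)=D(E)/B$ for every measurable $E$. $\square$

## B Proof of Lemma 2

The exposure process has two properties.

**(a)** For $t\ge s$, its evolution after time $t$ is independent of $Y$ given $(b,F_t)$, because the clocks are memoryless.

**(b)** For $t<t'$, the set $F_t$ is independent of $b$ given $F_{t'}$. Indeed, given $(b,F_{t'})$, each element of $F_{t'}$ belongs to $F_t$ independently with probability $(1-e^{-t})/(1-e^{-t'})$.

Let $\Phi(t)=I(Y;b\mid F_t)$. For $t\ge s$ and $\zeta>0$, property (a) and the chain rule give
$$
\Phi(t)=I(Y;F_{t+\zeta}\mid F_t)+I(Y;b\mid F_t,F_{t+\zeta}).
$$
By (b), the last term equals $I(Y,F_t;b\mid F_{t+\zeta})$, which is at least $\Phi(t+\zeta)$. Hence
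$$
\Phi(t)-\Phi(t+\zeta)\ge I(Y;F_{t+\zeta}\mid F_t).
$$

For $i\notin F_t$, consider the event $F_{t+\zeta}=F_t\cup\{i\}$. Its probability is $\zeta(1-q_i^Y)+O(\zeta^2)$ given $(Y,F_t)$, and $\zeta(1-q_i)+O(\zeta^2)$ given $F_t$. Using $\mathrm{KL}(P\|P')\ge\sum_\omega(\sqrt{P(\omega)}-\sqrt{P'(\omega)})^2$, we obtain
$$
\liminf_{\zeta\downarrow0}\frac{\Phi(t)-\Phi(t+\zeta)}\zeta
\ge\mathbb E\sum_{i\notin F_t}\Big(\sqrt{1-q_i^Y}-\sqrt{1-q_i}\Big)^2
\ge\frac n4\,\delta(Y,t)^2.
$$
The last step also uses $q_i^Y=q_i=0$ for $i\in F_t$.

The variables $(Y,b,F_t)$ take finitely many values, and their joint law is continuous in $t$. So $\Phi$ and $\delta(Y,\cdot)$ are continuous. The bound on the right derivative therefore gives
$$
0\le\Phi(s+\eta)\le\Phi(s)-\frac{n\eta}4\min_{t\in[s,s+\eta]}\delta(Y,t)^2.\qquad\square
$$

## C Proof of Lemma 3

By construction, $U$ is a hint at time $t$ and is independent of $b$ given $(Y,F_t)$. Also, $k\le|q^Y|\le3k$. Both parts of (6) give
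$$
V(U,t')\le\mathbb E\langle b,f_U\rangle=\mathbb E\langle q^Y,f_U\rangle\le V(Y,t)+3k\,\varepsilon(r).
$$

For the information bound, apply data processing and compare with the reference law $(q/|q|)^r$:
$$
I(U;b\mid F_t)\le I(U;Y\mid F_t)\le r\,\mathbb E\,\mathrm{KL}\Big(\frac{q^Y}{|q^Y|}\,\Big\|\,\frac q{|q|}\Big).
$$
Since $a\ln(a/a')\ge a-a'$,
$$
|q^Y|\,\mathrm{KL}\Big(\frac{q^Y}{|q^Y|}\,\Big\|\,\frac q{|q|}\Big)\le\sum_i\Big(q_i^Y\ln\frac{q_i^Y}{q_i}-q_i^Y+q_i\Big).
$$
The linear terms cancel in expectation because $q=\mathbb E[q^Y\mid F_t]$. Coordinates with $q_i=0$ contribute zero.

For the other coordinates, let $v_i=\operatorname{Var}(q_i^Y\mid F_t)$. Jensen's inequality under the density $q_i^Y/q_i$ gives
$$
\mathbb E\Big[q_i^Y\ln\frac{q_i^Y}{q_i}\,\Big|\,F_t\Big]\le q_i\ln\Big(1+\frac{v_i}{q_i^2}\Big)\le\sqrt{v_i},
$$
where we used $\ln(1+x^2)\le x$ for $x\ge0$. By Cauchy–Schwarz,
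$$
I(U;b\mid F_t)\le\frac rk\sum_i\mathbb E\sqrt{v_i}\le\frac{rn}k\,\delta(Y,t)=2Br\,\delta(Y,t).\qquad\square
$$

## D Proof of Theorem 4

Fix a prior on $\mathcal B$. Start at time zero with the hint $Y=b$. It has $V=\mathbb EG(b)$ and $\delta_{J+1}:=\delta(b,0)\le1$.

**Shrinking the hint.** For $j=J,J-1,\dots,0$, apply Lemma 3 with $r=2^jm$. Then apply Lemma 2 to the new hint with $\eta=2^{-j-2}$. Call the resulting deviation $\delta_j$. With $a=32Bm/n$,
$$
\delta_j^2\le a\,4^j\,\delta_{j+1}.
$$
Since $\sum_{j\ge0}j2^{-j-1}=1$, $1/a\le n/m$, and $2^{J+1}\ge\log_2(n/m)$,
$$
\delta_0\le\prod_{j=0}^J(a4^j)^{2^{-j-1}}\le4a\,(1/a)^{2^{-J-1}}\le8a.
$$
The final time is $t\le1/2<\ln2$. The final hint $Y$ has $V(Y,t)\le\mathbb EG(b)+3k\bar\varepsilon(m)$.

**Discarding the hint.** Put $q^\sigma=\mathbb E[b\mid\sigma]$. Property (b) gives $\mathbb E[q^\sigma\mid F_t]=\mathbb E[b\mid F_t]$. Concavity and the Lipschitz bound for $G$ now yield
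$$
\mathbb EG(q^\sigma)\le\mathbb EG(\mathbb E[b\mid F_t])\le V(Y,t)+n\delta_0\le\mathbb EG(b)+3k\bar\varepsilon(m)+256Bm.
$$

**Choosing a rule.** Let $P(\cdot\mid\sigma)=(q^\sigma/|q^\sigma|)^m$. For sign vectors of probability zero, use the uniform rule. This rule selects only plus signs and satisfies (4), since $q_i^\sigma\le1$ and $|q^\sigma|\ge k$.

By (6), $\Delta(U,b)\le(\langle b,f_U\rangle-G(b))/k$. Therefore
$$
\mathbb E\Delta(U,b)\le\frac{\mathbb EG(q^\sigma)+3k\varepsilon(m)-\mathbb EG(b)}k\le6\bar\varepsilon(m)+\frac{512B^2m}n.
$$
Such a rule exists for every prior. The payoff is bilinear on two polytopes, so the minimax theorem proves the first bound.

For the second bound, use $r=m$ and $\eta=1/(2J+2)$ at every step. Then $\delta_j^2\le a'\delta_{j+1}$ with $a'=16(J+1)Bm/n$, so $\delta_0\le2a'$. The remaining argument is unchanged, with $(J+1)\varepsilon(m)$ in place of $\bar\varepsilon(m)$. $\square$

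## E Proof of Lemma 5

Write $Q\varphi=\int\varphi\,dQ$. Let $Z=(z_1,\dots,z_N)$, with empirical distribution $\hat D$. We use the following form of [16, Theorem 1]. If a function $g_S:\mathcal Z\to[0,1]$ is determined by a random variable $S$, then
$$
\big|\mathbb E(\hat D-D)g_S\big|\le\sqrt{I(S;Z)/(2N)}. \tag{10}
$$

**The perturbation caused by selection.** Put $W=(U,z_U)$. For $i\le N$, let $Q_{i,W}$ be the conditional law of $z_i$ given $W$ if $i\notin U$, and let it be $D$ otherwise. Set $Q_W=N^{-1}\sum_iQ_{i,W}$.

Compare the law of $(Z,U)$ with the law under which $U$ is uniform and independent of $Z$. Their KL divergence is at most $M$. Under the second law, given $W$, the unselected points of $Z$ are independent draws from $D$. The chain rule, followed by superadditivity of KL against a product measure, gives
$$
\sum_{i\le N}\mathbb E\,\mathrm{KL}(Q_{i,W}\|D)\le M.
$$
By convexity, $K_W:=\mathrm{KL}(Q_W\|D)$ satisfies $\mathbb EK_W\le M/N$.

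Call a random function $\varphi:\mathcal Z\to[0,1]$ *admissible* if it is generated from $W$ and fresh randomness. At most $m$ points are selected, so every admissible $\varphi$ satisfies
$$
|\mathbb E\hat D\varphi-\mathbb EQ_W\varphi|\le m/N. \tag{11}
$$

**Doubling the perturbation.** The measure $2Q_W-D$ can have negative mass, so we approximate it by a distribution. Let $u=dQ_W/dD-1$ and $\psi(u)=(1+u)\ln(1+u)-u$. Then $Du=0$ and $D\psi(u)=K_W$.

Let $v_0$ be $u$ clipped to $[-1/4,1/4]$. The inequality $\psi(u)\ge u^2/(2+2|u|/3)$ implies
$$
|u-v_0|\le9\psi(u),\qquad v_0^2\le3\psi(u).
$$
Hence $v=v_0-Dv_0$ satisfies
$$
Dv=0,\qquad |v|\le1/2,\qquad D|u-v|\le18K_W,\qquad Dv^2\le3K_W.
$$
It follows that $\tilde Q_W=(1+2v)D$ is a probability distribution, with
$$
\mathrm{KL}(\tilde Q_W\|D)\le4Dv^2\le12K_W.
$$
The measure $\tilde Q_W-(2Q_W-D)$ has total mass zero and $L_1$ norm at most $36K_W$. Together with (11), this shows that every admissible $\varphi$ satisfies
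$$
\big|\mathbb E\tilde Q_W\varphi-\mathbb E(2\hat D-D)\varphi\big|\le(18M+2m)/N. \tag{12}
$$

**Applying the learner.** Given $W$, draw $S\sim\tilde Q_W^m$. Define
$$
f=\mathbb E_A\,\ell(A(z_U),\cdot),\qquad g=\mathbb E_A\,\ell(A(S),\cdot).
$$
Both functions are admissible. Since $A(z_U)\in\mathcal H$, equation (1) gives $\mathbb E\tilde Q_Wg\le\mathbb E\tilde Q_Wf+\varepsilon(m)$. By (12),
$$
\mathbb E(2\hat D-D)g\le\mathbb E(2\hat D-D)f+\varepsilon(m)+\frac{36M+4m}N. \tag{13}
$$

On the other hand,
$$
I(S;Z)\le I(S;W)\le m\,\mathbb E\,\mathrm{KL}(\tilde Q_W\|D)\le12mM/N.
$$
Since $Dg\ge R^*$, inequality (10) shows that the left side of (13) is at least $R^*-2\sqrt{6mM}/N$. Rearrange (13) and use $36M+4m+2\sqrt{6mM}\le40(m+M)$. $\square$

## F Proof of Theorem 6

Use the coupling of Proposition 1. Since $|b|\sim\mathrm{Bin}(n,1/B)$, Chebyshev's inequality gives $\Pr(b\notin\mathcal B)\le4B/n$.

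Condition on $b\in\mathcal B$. The $N=|b|\ge k$ clean points are independent draws from $D$. They are also independent of the decoys and the signs. Let $\hat R$ be their empirical risk. By (6),
$$
\min_{U'}\frac{\langle b,f_{U'}\rangle}{|b|}\le\inf_h\hat R(h)+\varepsilon(m).
$$
Comparing with any fixed model and taking expectations gives
$$
\mathbb E[\hat R(\hat h)\mid b]-R^*\le\varepsilon(m)+\sup_z\Gamma(z).
$$

Now condition also on the decoys and the signs. Constraint (4) lets us apply Lemma 5 with $M=m\ln(2B)$. Averaging its conclusion, and using $1+\ln(2B)\le2B$, yields
$$
\mathbb E[R(\hat h)\mid b]-R^*\le2\sup_z\Gamma(z)+3\varepsilon(m)+\frac{160B^2m}n.
$$
The event $b\notin\mathcal B$ adds at most $4B/n$. The two bounds of Theorem 4 give (7) and (8).

Bound (9) is trivial if $n<2B^2d$. Otherwise, take
$$
m=\big\lceil(d^\alpha n/B^2)^{1/(1+\alpha)}\big\rceil\le n
$$
in (7), and use $\bar\varepsilon(m)\le(d/m)^\alpha/(1-2^{-\alpha})$. $\square$

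## G Proof of Theorem 7

For $j\ge1$, let $\tau_j=2^{-j}$ and $d_j=\lceil\tau_j^{1-1/\alpha}\rceil$. The domain consists of disjoint blocks $X_j$, each containing $d_j$ pairs of points, and one extra point $x_0$. Set $\tau(x)=\tau_j$ on $X_j$ and $\tau(x_0)=0$.

Let $\mathcal H$ contain all functions from this domain to $[0,1]$, and let
$$
\ell(h,(x,y))=\tfrac12\tau(x)h(x)^2+(1-h(x))\mathbf 1[y=C]\in[0,1].
$$

**The supervised rate.** Where $\tau(x)<m^{-\alpha}$, the learner sets $h(x)=1$. This costs at most $m^{-\alpha}/2$. At any other point, suppose it has seen $N$ examples, of which $K$ are negative. It uses the empirical minimizer $\min\{1,K/(\tau N)\}$, or $1$ if $N=0$.

We claim that, given $N$, the expected excess loss at this point is at most $3/(N+1)$. This is clear for $N=0$. For $N\ge1$, draw $N+1$ labels at the point, and now let $K$ count their negatives. Let $a$ be their empirical minimizer, and let $a_i$ be the minimizer without label $i$. The expected empirical loss of $a$ is at most the optimal risk at the point. By exchangeability, it suffices to show
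$$
\sum_{i=1}^{N+1}\big[\ell(a_i,y_i)-\ell(a,y_i)\big]\le3.
$$

If $y_i=C$, then $0\le a-a_i\le\min\{1,1/(\tau(N+1))\}$, and the summand is at most $a-a_i$. Moreover, $a_i=a$ unless $K<\tau N+1$. These terms therefore total at most $2$.

If $y_i\ne C$, then $0\le a_i-a\le1/N$, so the summand is at most $\tau/N$. These terms total at most $2\tau\le1$. This proves the claim.

A point of mass $p$ has $N\sim\mathrm{Bin}(m,p)$ and $\mathbb E[p/(N+1)]\le1/(m+1)$. Since $\alpha<1$, summing a geometric series gives
$$
\varepsilon(m)\le\frac{m^{-\alpha}}2+\frac6m\sum_{j:\,\tau_j\ge m^{-\alpha}}d_j=O_\alpha(m^{-\alpha}).
$$

**The MPU lower bound.** Choose the largest $\tau=\tau_j$ with $\tau\le(2n)^{-\alpha/(1+\alpha)}$, and put $d=d_j$. Then $n\tau^2/d\le1/2$.

Spread mass $1/2$ uniformly on $X_j$. In each pair, choose one point independently and uniformly to have negative probability $\tau$. The other point has negative probability zero. Put the remaining mass at $x_0$, with negative probability $1-\tau/2$. Assign positive labels uniformly among the $C-1$ positive classes. Then $\pi=1/2$, and neither the marginal nor the priors depend on these choices.

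Reversing one pair changes the law of a labeled example by KL divergence
$$
\frac\tau{2d}\ln\frac1{1-\tau}\le\frac{\tau^2}d.
$$
By Pinsker's inequality, the two laws of the data have total variation distance at most $1/2$.

At either point of that pair, the excess loss of action $a$ is $\tau a^2/2$ under one choice and $\tau(1-a)^2/2$ under the other. Since $a^2+(1-a)^2\ge1/2$, the expected excess loss averaged over the two choices is at least $\tau/16$. Summing over the block gives average excess risk at least
$$
\frac\tau{32}\ge\frac{(2n)^{-\alpha/(1+\alpha)}}{64}\ge\frac{n^{-\alpha/(1+\alpha)}}{128}.\qquad\square
$$

## H Proof of Theorem 8

Put $\tau=c_0/\log n$ for a sufficiently small constant $c_0$, and let $r=\lfloor m\tau/16\rfloor$. Taking $c'=16/c_0$ ensures $r\ge1$.

**The distributions.** For $w\in\{\pm1\}^n$, let $D_w$ have three regions:

- Mass $1/4$ is uniform on $[n]\times\{\pm1\}$. The point $(j,s)$ is negative with probability $\tau\mathbf 1[s=w_j]$.
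- Mass $1/2$ is standard Gaussian on $\mathbb R^n$. The point $x$ is negative with probability $\frac12(1+\tau\sin(\langle w,x\rangle/\sqrt n))$.
- Mass $1/4$ lies at one further point, which is negative with probability $1-\tau/2$.

Then $\pi=1/2$, and the marginal does not depend on $w$.

**The learner.** On any input list, $A$ looks for negative examples $(j,s)$ in the first region. It records the first $r$ distinct indices $j$, with their first listed signs, in a vector $v\in\{0,\pm1\}^n$. If there are fewer than $r$ such indices, it sets $v=0$.

On the Gaussian region, it predicts negative with probability $\frac12(1+\sin(\langle v,x\rangle/\sqrt r))$. Elsewhere it predicts positive. For unit vectors $a,a'$ and Gaussian $x$,
$$
\mathbb E[\sin\langle a,x\rangle\sin\langle a',x\rangle]=e^{-1}\sinh\langle a,a'\rangle.
$$
So the risk is
$$
R_0-\frac\tau{4e}\sinh\frac{\langle v,w\rangle}{\sqrt{rn}}, \tag{14}
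$$
where $R_0$ depends on neither $v$ nor $w$.

With clean data, each draw supplies a new index with probability at least $\tau/16$ until $r$ indices have been found. A $\mathrm{Bin}(m,\tau/16)$ variable is at least $r$ with probability at least $1/2$. All recorded signs are correct. Hence the expected $\sinh$ term in (14) is at least $\frac12\sqrt{r/n}$.

**Every sieve does worse.** Let $w$ be uniform. Unlabeled data carry no information about it. Fix $j$, and let $\xi$ be the log-likelihood ratio of one labeled example between $w$ and the vector with $w_j$ reversed.

In the first region, $|\xi|\le2\tau$, and $\xi\neq0$ has probability at most $1/(2n)$. In the Gaussian region, $|\xi|\le4\tau\min\{1,|x_j|/\sqrt n\}$. The labeled distribution has density at most $2$ relative to the marginal. Thus
$$
|\xi|\le4\tau,\qquad \mathbb E\xi^2\le18\tau^2/n.
$$
Since $\mathbb Ee^{-\xi}=1$ and $|\xi|\le1$, we also have $0\le\mathbb E\xi\le\mathbb E\xi^2$.

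By Bernstein's inequality, the sum of $n$ copies of $\xi$ exceeds $1/4$ in absolute value with probability at most $2e^{-c_1/\tau}\le n^{-2}$. Here $c_1>0$ is absolute and $c_0$ is small enough. Outside this event,
$$
|\mathbb E[w_j\mid\text{data},w_{-j}]|\le\tanh(1/8)\le1/8.
$$
Jensen's inequality gives
$$
\mathbb E\big(|\mathbb E[w_j\mid\text{data}]|-1/8\big)_+\le n^{-2}.
$$

Whatever list the sieve selects, $v$ has at most $r$ nonzero entries and is independent of $w$ given the data. Therefore
$$
\mathbb E\langle v,w\rangle\le r/8+1/n\le r/4.
$$
For $|u|\le\sqrt{r/n}\le1/4$, we have $\sinh u\le u+\frac1{80}\sqrt{r/n}$. The sieve's expected $\sinh$ term is thus at most $(\frac14+\frac1{80})\sqrt{r/n}$.

By (14), its risk exceeds that of clean training by at least $\frac\tau{20e}\sqrt{r/n}$ on average over $w$. Since $r\ge m\tau/32$, some $w$ gives the stated bound. $\square$

## I Proof of Proposition 9

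Let $x$ be uniform on $[2N]$. Choose a uniformly random subset $T$ of size $N$ as the positive class. Both models have loss zero on positive labels. On label $C$, set
$$
\ell(h_0,(x,C))=1/4,\qquad\ell(h_1,(x,C))=\mathbf 1[x\in T].
$$
Then $R(h_0)=1/8$ and $R(h_1)=0$. Let empirical risk minimization break ties in favor of $h_0$.

Keep the sample sizes fixed and let $N\to\infty$. Up to vanishing total variation error, the sampled points are distinct, and the memberships in $T$ of the unlabeled points are independent fair bits, independent of the data.

A loss-blind sieve chooses its list without knowing these bits. By symmetry, with probability at least $1/2-o(1)$, at least half of its entries with label $C$ lie in $T$, counting repetitions. On that event the learner returns $h_0$, including when there are no such entries.

The expected excess risk, averaged over $T$, is therefore at least $1/16-o(1)$. For large $N$, some fixed $T$ gives at least $1/20$. $\square$
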